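# The Exact Breakdown Point of Byzantine-Robust Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient tracking relies on a conservation law that robust aggregation destroys. We ask how many Byzantine nodes a tracker can nevertheless tolerate, and answer this for the proximal algorithm of [Li, 2024]. Consider a complete network of $m$ nodes, $b$ of them Byzantine, with step size $\eta$ and $f$ values trimmed on each side. The threshold is
$$m=2f+b+b\sqrt{2\eta\Lambda},$$
where $\Lambda$ is an explicit, dimension-free effective curvature. With more nodes and sufficiently similar local Hessians, the honest nodes converge linearly to one common point under every attack, with an error bound of optimal order. With fewer nodes, there are quadratic problems with arbitrarily small heterogeneity on which a short attack permanently installs a model chosen by the adversary. The same threshold holds asymptotically on Erdős–Rényi networks. At step size $1/L$, the trimmed mean breaks down at the fraction $1/(3+\sqrt2)$ on perfectly conditioned problems, one Byzantine node defeats the median and Krum, and no symmetric affine-equivariant rule tolerates $1/4$.

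**Keywords:** Byzantine robustness, gradient tracking, breakdown point, trimmed mean, decentralized M-estimation.

## 1 Introduction

Gradient tracking lets a network minimize a sum of local losses with a constant step size. Each node keeps a running estimate of the global gradient, adds the latest change in its own gradient, and averages the result with its neighbors. Averaging preserves sums, so the mean tracker always equals the mean local gradient.

**Tracking under Byzantine attacks.** For $L_1$-penalized M-estimation, the SLBRN algorithm of [Li, 2024] replaces every average by a median, a trimmed mean or Krum. Sums are then no longer preserved. The tracker is never recomputed from the data, so an error that enters it stays there. The guarantees stated in that paper nevertheless allow Byzantine fractions up to the breakdown point $1/2$ of the aggregation rules. This suggests a question: *what is the breakdown point of the tracker itself?*

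**Main results.** The answer depends on the step size, because of a feedback loop. Disagreement between trackers creates disagreement between models, which re-enters the trackers through the gradient differences. In each round, the adversary's influence is proportional to the current disagreement. If the loop is stable, its total influence is finite. If the loop is unstable, it can sustain an oscillation and use it to write an offset of its choice into every tracker.

**Contributions.**

- Below the threshold, we prove linear convergence to exact consensus under attacks that never stop (Theorem 1).
- Above the threshold, we give an attack that captures the network (Theorem 2). It shows that the two convergence bounds of [Li, 2024] do not hold uniformly in the number of iterations (Corollary 1).
- We extend the threshold to large expanders (Theorem 3) and bound what other aggregation rules can achieve (Theorem 4).

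**Organization.** Section 2 discusses earlier work. Section 3 establishes the threshold, Section 4 treats other networks and rules, and Section 5 concludes. The proofs are in the appendices.

**Notation.** The honest nodes form a set $\mathcal N$ of size $N=m-b$. A family $X=(X_j)_{j\in\mathcal N}$ of vectors in $\mathbb R^p$ is an $N\times p$ matrix with mean row $\bar X$. Maps on $\mathbb R^p$ act row by row. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A sign vector is *balanced* if its entries sum to $0$ or $\pm1$. We put $\nu_N=N$ for even $N$ and $\nu_N=N-1/N$ for odd $N$.

## 2 Related work

### 2.1 Robust aggregation without tracking

Medians and trimmed means at a server were analyzed by [Yin et al., 2018]. Their repeated use among peers goes back to approximate agreement [Dolev et al., 1986]. The contraction factor of the trimmed mean and the chain argument in Theorem 4 come from that literature.

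In decentralized learning, [Wu et al., 2023] showed that median-type rules can preserve disagreement. [He et al., 2022] and [Gaucher et al., 2025] designed attacks that prevent consensus, and the latter bounded the breakdown point of robust gossip spectrally. [Kuwaranancharoen & Sundaram, 2023] proved geometric convergence to a ball. Our Definition 1 follows the reduction property of [Farhadkhani et al., 2023], with a different seminorm chosen to make the threshold exact.

### 2.2 Gradient tracking

Fault-free tracking is well understood [Di Lorenzo & Scutari, 2016; Nedić et al., 2017], including its exact worst-case rates [Tian et al., 2026]. We borrow the small-gain method of [Nedić et al., 2017]. Our attack makes a robust rule imitate a mixing matrix with a negative eigenvalue, a familiar source of instability in the linear theory.

With Byzantine nodes, [Dezhboro et al., 2026] observed that perturbations accumulate in the tracker. They analyze the standard tracker when the attackers are completely isolated. Otherwise they add a leak and prove convergence to a neighborhood. [Li, Cao & Song, 2026] scale the dual update of Exact Diffusion for a similar reason. Theorem 1 needs neither isolation nor damping. We know of no earlier sharp breakdown point for a tracking method.

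## 3 The breakdown point of robust tracking

### 3.1 Problem formulation

Honest node $j$ has a loss $F_j$ on $\mathbb R^p$, and $F=N^{-1}\sum_{j\in\mathcal N}F_j$. The target is the pooled estimator
$$\widehat\theta=\arg\min_{\theta\in\Theta}\ F(\theta)+\lambda\|\theta\|_1,$$
where $\lambda\ge0$ and $\Theta$ is a product of closed intervals, possibly unbounded.

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth with $\mu>0$, and $0<\eta\le1/L$.

**Assumption 2.** Each $\nabla F_j-\nabla F$ is $\delta$-Lipschitz.

Node $j$ has $m_j$ neighbors including itself, of which $b_j$ are Byzantine and $N_j=m_j-b_j$ are honest. Byzantine nodes know the whole system and may send different messages to different neighbors.

### 3.2 The algorithm

In each coordinate, the rule $\mathcal A_j$ discards the $f_j$ largest and $f_j$ smallest values received by node $j$ and averages the rest. We assume $b_j\le f_j<m_j/2$. The largest such $f_j$ gives the median. Let
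$$P(x)=\arg\min_{\theta\in\Theta}\ \eta\lambda\|\theta\|_1+\tfrac12\|\theta-x\|^2 .$$
Start from $\theta_j^0=x_j^0=\theta^0$ and $G_j^0=\nabla F_j(\theta^0)$. For $t\ge1$, iterate
$$\begin{aligned}
\theta_j^t&=\mathcal A_j(x^{t-1}),&\qquad g_j^t&=G_j^{t-1}+\nabla F_j(\theta_j^t)-\nabla F_j(\theta_j^{t-1}),\\
G_j^t&=\mathcal A_j(g^t),& x_j^t&=P(\theta_j^t-\eta G_j^t).
\end{aligned}\tag{1}$$
This is Algorithm 1 of [Li, 2024] with $\gamma=1/\eta$. Note that $\theta_j^1=\theta^0$ and $g_j^1=\nabla F_j(\theta^0)$.

On the complete graph with $f_j=f\ge b\ge1$, put $\kappa=\min\{1,b/(m-2f)\}$ and
$$\omega=\max\Big\{1,\sqrt{\frac{\nu_N}{2f}}\Big\},\qquad \Lambda=\frac{L+\mu}2+\omega\,\frac{L-\mu}2,\qquad \mathcal R=\kappa\big(1+\sqrt{2\eta\Lambda}\big).\tag{2}$$
Then $\mathcal R<1$ exactly when $m>2f+b+b\sqrt{2\eta\Lambda}$.

### 3.3 Convergence analysis

Fix $1\le f\le N/2$. For $x\in\mathbb R^N$, let $w(x)$ be half the difference between the mean of its $f$ largest entries and the mean of its $f$ smallest entries. For a matrix $X$, define the seminorms
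$$w(X)=\Big(\sum_{k}w(X_{\cdot k})^2\Big)^{1/2},\qquad v(X)=\Big(\frac1{\nu_N}\sum_j\|X_j-\bar X\|^2\Big)^{1/2},$$
and the *spread* $\operatorname{sp}(X)=\max\{w(X),v(X)\}$.

**Definition 1.** A network is *$(f,\kappa,\tau)$-contractive* if, for all honest messages $X$ and all Byzantine messages, the outputs $Y$ satisfy
$$\operatorname{sp}(Y)\le\kappa\operatorname{sp}(X),\qquad \|\bar Y-\bar X\|\le\tau\operatorname{sp}(X).$$

By Lemma 2, a complete graph with $\mathcal R<1$ has this property with the $\kappa$ above and $\tau=2f/N$.

**Theorem 1 (Convergence below the threshold).** *Let Assumptions 1 and 2 hold on an $(f,\kappa,\tau)$-contractive network with $\tau\le2$. Define $\omega,\Lambda,\mathcal R$ by (2) and suppose $\mathcal R<1$, so that*
$$\Gamma:=1-\kappa-\frac{2\eta\Lambda\kappa^2}{1-\kappa}>0 .$$
*Suppose also that*
$$\delta\le\min\Big\{L,\ \frac{\mu\Gamma}{4\omega\,(\tau+11\kappa/(1-\kappa))}\Big\}.\tag{3}$$
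*Then under every attack all honest iterates converge to a common point $\theta^\infty$, at a linear rate independent of the attack. Moreover,*
$$\|\theta^\infty-\widehat\theta\|\le\frac{4\tau\omega}{\mu\Gamma}\Big(\varepsilon+\frac{2\delta R_0}{\eta\mu}\Big),$$
*where $R_0=\|\theta^0-\widehat\theta\|$ and $\varepsilon^2=N^{-1}\sum_j\|\nabla F_j(\theta^0)-\nabla F(\theta^0)\|^2$.*

**Remark.** The proof is in Appendix B.1. No constant depends on $p$. On the complete graph, $\tau\omega\le\sqrt{2f/N}$. For $f=b$, $\delta=0$ and $\Gamma$ bounded below, the error is $O(\sqrt{b/m}\,\varepsilon/\mu)$. This is the order of the lower bound of [Karimireddy et al., 2022], which holds even with a server.

### 3.4 Capture above the threshold

An attack *captures the network at $\theta^\dagger$ within $T$ rounds* if, whatever the Byzantine nodes send after round $T$, all honest nodes from then on hold identical states and their models converge linearly to $\theta^\dagger$.

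**Assumption 3.** The losses are $F_j(\theta)=\frac12\theta^\top H\theta-z_j^\top\theta$ with $\mu I\preceq H\preceq LI$, and $\eta\le1/L$. The penalty $\lambda\|\cdot\|_1$ is linear on an open convex set $\mathcal O\subseteq\Theta$. A compact convex set $\mathcal C\subset\mathcal O$ contains $\theta^\dagger$ and the closed ball of radius $R_0$ about $\widehat\theta$.

These losses have $\delta=0$. If $\lambda=0$ and $\Theta=\mathbb R^p$, every start and every target are allowed. If $\lambda>0$, the target may be any interior point of $\Theta$ in the same open orthant as $\widehat\theta$.

The *seed* $\varepsilon_0$ is the largest radius of an $\ell_\infty$-ball whose every point the adversary can give to every honest node, when the honest messages are the $z_j$. On the complete graph, Lemma 1 shows that $\varepsilon_0$ is at least half the smallest gap between two $z_j$ in any coordinate. It is therefore almost surely positive for continuous data.

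**Theorem 2 (Capture above the threshold).** *On the complete graph, suppose $\mathcal R>1$. There are a dimension $p$ and a matrix $\mu I\preceq H\preceq LI$ with the following property. For any $\mathcal C$ and $\mathcal O$ there are $A,C>0$ such that, if Assumption 3 holds, $\max_j\|z_j-\bar z\|_\infty\le A$ and $\varepsilon_0>0$, then some attack captures the network at $\theta^\dagger$ within $C(1+\log(1/\varepsilon_0))$ rounds.*

*If $\kappa(1+\sqrt{2\eta L})>1$, one can take $H=LI$ in any dimension.*

**Remark.** The proof is in Appendix B.2. For $f=b$ and $\eta=1/L$, the critical fraction $b/m$ is $1/(3+\sqrt2)\approx0.227$ when $\mu=L$. For large $m$ it decreases to about $0.221$ as $\mu/L\to0$. The median has $m-2f\le2$, so at this step size one Byzantine node suffices for every $m\ge3$. When $H=LI$ the coordinates decouple, and each nonzero coefficient of a sparse $\widehat\theta$ can be attacked separately.

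Tracking is the cause of this failure. For $H=LI$, consider the plain iteration that aggregates the vectors $P(\theta_i^t-\eta\nabla F_i(\theta_i^t))$. Outputs stay in the honest range, so
$$\max_j\|\theta_j^{t+1}-\widehat\theta\|_\infty\le(1-\eta L)\max_j\|\theta_j^{t}-\widehat\theta\|_\infty+\eta\max_j\|z_j-\bar z\|_\infty .$$
That iteration is accurate for every $b\le f<m/2$.

**Corollary 1.** *Let each honest node hold $n$ independent $N(1,1)$ samples $Z$, with loss $(\theta-Z)^2/2$. Take $\Theta=[-10,10]$, $\eta=1$, $\lambda=O(n^{-1/2})$, and start at the true value $\theta^0=1$. On the complete graph, use either*

1. *the median, with $m=2n+1$ and $b=1$; or*
2. *the trimmed mean, with $m=8n$ and $b=f=2n$.*

*With probability tending to one, some attack gives $\theta_j^T=9$ for all honest $j$ and all $T\ge C\log n$, where $C$ is an absolute constant.*

**Remark.** For large $n$, these examples meet the hypotheses of Theorems 1 and 2 of [Li, 2024], whose error bounds tend to zero. The inductions in Appendix D of that paper absorb a new $O_p$ term at each step, so their constants depend on $T$. The four attacks simulated there broadcast a single message and do not produce the oscillation used here.

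## 4 Other networks and aggregation rules

### 4.1 Large networks

Consider networks with $N\to\infty$ in which $b_j/m_j\to\alpha$ and $f_j/m_j\to\beta$ uniformly in $j$, where $0<\alpha\le\beta<1/2$. Put
$$\kappa_\infty=\min\Big\{1,\frac{\alpha}{1-2\beta}\Big\},\qquad \omega_\infty=\max\Big\{1,\sqrt{\frac{1-\alpha}{2\beta}}\Big\},$$
and define $\mathcal R_\infty$ from these as in (2). Let $W$ be the $N\times N$ matrix that averages uniformly over honest neighbors.

**Theorem 3 (Large networks).**

1. *Suppose $\mathcal R_\infty<1$ and $\|W-\mathbf 1\mathbf 1^\top/N\|_{\rm op}\to0$. Then the networks are eventually $(f,\kappa,\tau)$-contractive with $\kappa\to\kappa_\infty$, $\omega\to\omega_\infty$ and $\tau\to2\beta/(1-\alpha)$. In particular, they meet the network hypotheses of Theorem 1.*
2. *Suppose $\mathcal R_\infty>1$ and $\min_jN_j/\log N\to\infty$. Then the first assertion of Theorem 2 holds for all large $N$, with $p,H,A,C$ independent of $N$. There are $z_j$ arbitrarily close to one another with $\varepsilon_0>0$.*

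**Remark.** The proof is in Appendix B.3. Take an Erdős–Rényi graph $G(m,q)$ with $mq/\log m\to\infty$, a set of $\lfloor\alpha m\rfloor$ Byzantine nodes chosen independently of it, and $f_j=\max\{b_j,\lfloor\beta m_j\rfloor\}$. All graph conditions above hold in probability, by the Chernoff and matrix Bernstein inequalities [Tropp, 2012]. So $\mathcal R_\infty=1$ is the exact threshold on these networks. Part 2 needs no expansion: no topology with such degrees and local fractions does better.

### 4.2 General rules

On the complete graph with $p=1$, call a rule *regular* if it satisfies two conditions. First, it outputs $x+\varphi(r)(y-x)$ whenever $r$ inputs equal $y$ and the others equal $x$. Second, $\varphi(r)=0$ for $r\le b$ and $\varphi(r)=1$ for $r\ge m-b$. Every permutation-invariant, affine-equivariant rule whose output stays in the honest range is regular.

**Theorem 4 (General rules).** *Let $m>2b\ge2$. For a regular rule,*
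$$\kappa_\varphi:=\max_{1\le k<N}\{\varphi(k+b)-\varphi(k)\}\ \ge\ \big\lceil (m-2b)/b\big\rceil^{-1}.$$
*If $\kappa_\varphi(1+\sqrt{2\eta L})>1$, then (1) with this rule, $\lambda=0$ and $\Theta=\mathbb R$ can be made to diverge exponentially on losses $L\theta^2/2-z_j\theta$ with the $z_j$ arbitrarily close.*

**Remark.** The proof is in Appendix B.4. At $\eta=1/L$, no regular rule tolerates $b\ge m/4$. If $b$ divides $m$ and $\mu=L$, no regular rule improves on the threshold of the trimmed mean with $f=b$.

For Krum, a value with $r$ copies has score $(m-b-1-r)_+(y-x)^2$. For odd $m\ge2b+3$ it therefore selects the majority value. One Byzantine node then gives $\kappa_\varphi=1$, and divergence at every step size.

## 5 Conclusion

The breakdown point of robust gradient tracking is set jointly by the aggregation rule, the step size and the curvature. Below it, the adversary has finite total influence. Above it, a temporary attack can leave the honest nodes in perfect agreement on a false model.

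The results have three limitations. The boundary $\mathcal R=1$ is not treated. The attacks need point-to-point messages, so the threshold under broadcast is a separate question. Finally, condition (3) generally requires $n\gtrsim p$ in random-design regression with a fixed Byzantine fraction, and a version under restricted strong convexity remains open.

## References

[Dezhboro et al., 2026] Dezhboro, A., Maleki, F., Adibi, A., Amini, E., & Ramirez-Marquez, J. E. Convergence of Byzantine-resilient gradient tracking via probabilistic edge dropout. arXiv:2604.00449.

[Di Lorenzo & Scutari, 2016] Di Lorenzo, P. & Scutari, G. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2(2), 120–136.

[Dolev et al., 1986] Dolev, D., Lynch, N., Pinter, S., Stark, E., & Weihl, W. Reaching approximate agreement in the presence of faults. *J. ACM*, 33(3), 499–516.

[Farhadkhani et al., 2023] Farhadkhani, S., Guerraoui, R., Gupta, N., Hoang, L.-N., Pinot, R., & Stephan, J. Robust collaborative learning with linear gradient overhead. *ICML*.

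[Gaucher et al., 2025] Gaucher, R., Dieuleveut, A., & Hendrikx, H. Unified breakdown analysis for Byzantine robust gossip. *ICML*.

[He et al., 2022] He, L., Karimireddy, S. P., & Jaggi, M. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.

[Karimireddy et al., 2022] Karimireddy, S. P., He, L., & Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.

[Kuwaranancharoen & Sundaram, 2023] Kuwaranancharoen, K. & Sundaram, S. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. arXiv:2305.10810.

[Li, 2024] Li, C. J. Efficient Byzantine-resilient decentralized learning: Sparse M-estimation with robust aggregation techniques. Preprint.

[Li, Cao & Song, 2026] Li, Y., Cao, X., & Song, S. Improving the robustness-utility trade-off in decentralized learning over sparse networks. *ICML*.

[Nedić et al., 2017] Nedić, A., Olshevsky, A., & Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4), 2597–2633.

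[Tian et al., 2026] Tian, Q., Chai, L., & Xu, J. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

[Tropp, 2012] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

[Wu et al., 2023] Wu, Z., Chen, T., & Ling, Q. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. *IEEE Trans. Signal Process.*, 71, 3179–3195.

[Yin et al., 2018] Yin, D., Chen, Y., Ramchandran, K., & Bartlett, P. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*.

## A Technical lemmas

Write $L_\pm=(L\pm\mu)/2$.

**Lemma 1.** *Let $x_{(1)}\le\dots\le x_{(N_j)}$ be the honest values received by node $j$ in one coordinate. Its possible outputs form the interval $[D_j,U_j]$, where*
$$D_j=\frac1{m_j-2f_j}\sum_{i=f_j-b_j+1}^{N_j-f_j}x_{(i)},\qquad U_j=\frac1{m_j-2f_j}\sum_{i=f_j+1}^{m_j-f_j}x_{(i)} .$$
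*On the complete graph, write $[D,U]$ for this interval. Then:*

*(a) If $2f\le N$, then $U-D\le2\kappa w(x)$, with equality if the top $f$ entries are equal and the bottom $f$ entries are equal. Every point of $[D,U]$ is within $(2f/N)w(x)$ of $\bar x$.*

*(b) If $2f\ge N$ and $x$ is a balanced sign vector, then $[D,U]=[-1,1]$.*

*Proof.* The output is continuous and nondecreasing in the Byzantine values. It equals $D_j$ when they all lie below the honest values, and $U_j$ when they all lie above.

(a) Cancelling common terms gives
$$(m-2f)(U-D)=\sum_{i=N-f+1}^{N-f+b}x_{(i)}-\sum_{i=f-b+1}^{f}x_{(i)} .$$
The first sum contains the lowest $b$ of the top $f$ entries. The second contains the highest $b$ of the bottom $f$. This proves the bound and its equality case.

Next, $U$ is at most the mean $M_1$ of the top $N-f$ entries. If $M_0$ is the mean of the bottom $f$, then $M_1-\bar x=(f/N)(M_1-M_0)\le(2f/N)w(x)$. The bound for $D$ is symmetric.

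(b) Each sign occurs at most $f$ times, so $x_{(f+1)}=1$ and $x_{(N-f)}=-1$. □

The adversary can choose the output separately for each node and coordinate. The intervals commute with shifts and reflections of $x$.

**Lemma 2.** *Let $2f\le N$.*

*(a) $\operatorname{sp}(X)\le\omega v(X)\le\omega\|X\|_F/\sqrt{\nu_N}$, and $N^{-1}\sum_j\|X_j-\bar X\|\le v(X)$.*

*(b) $\operatorname{sp}(P(X))\le\operatorname{sp}(X)$.*

*(c) Under Assumption 1, $\operatorname{sp}(\nabla F(X))\le\Lambda\operatorname{sp}(X)$.*

*(d) The complete graph is $(f,\kappa,2f/N)$-contractive.*

*Proof.* (a) We have $w(x)=\max_\zeta\langle\zeta,x-\bar x\mathbf 1\rangle/(2f)$, where $\zeta$ has $f$ entries $1$, $f$ entries $-1$, and zeros elsewhere. Apply Cauchy–Schwarz and $2f\le\nu_N\le N$.

(b) The map $P$ acts coordinatewise by nondecreasing $1$-Lipschitz functions. Pairing the top $f$ entries with the bottom $f$ shows that $w$ does not increase. For $v$, use
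$$v(X)^2=\frac1{2N\nu_N}\sum_{i,j}\|X_i-X_j\|^2.\tag{4}$$

(c) The function $F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. By co-coercivity of its gradient, $\Psi=\nabla F-L_+\mathrm{id}$ is $L_-$-Lipschitz. Now (a) and (4) give $\operatorname{sp}(\Psi(X))\le\omega L_-v(X)$. Add $L_+\operatorname{sp}(X)$.

(d) Suppose the entries of $y\in\mathbb R^N$ lie in an interval of length $2r$. Then $w(y)\le r$. Also $\sum_j(y_j-\bar y)^2\le\nu_Nr^2$, because this convex function is maximized with all entries at the endpoints, split as evenly as possible. Apply Lemma 1(a) to each column. □

The next lemma shows that the constant $\Lambda$ cannot be reduced.

**Lemma 3.** *Let $1\le k\le K/2$ be integers and $\omega'=\sqrt{\nu_K/(2k)}$. There are a dimension $p$, a matrix $\mu I\preceq H\preceq LI$, a vector $h$, and vectors $\xi_i\in\{\pm1\}^p$, $\zeta_i\in\{0,\pm1\}^p$ such that*
$$H\xi_i=L_+\xi_i+\omega'L_-\zeta_i+h,\qquad 1\le i\le K.$$
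*In each coordinate the $\xi_i$ are balanced, the $\zeta_i$ have exactly $k$ entries of each sign, and each nonzero entry of $\zeta_i$ agrees with $\xi_i$. If $K$ is even, then $h=0$.*

*Proof.* Choose one pair of columns in $\mathbb R^K$ with the stated properties. Let the $K\times K!$ matrices $\xi$ and $\zeta$ list all its simultaneous permutations. Put $B=\xi-\mathbf 1\bar\xi^\top$ and $B'=\omega'\zeta$.

The matrices $BB^\top$, $B'B'^\top$ and $BB'^\top$ commute with all permutation matrices and annihilate $\mathbf 1$. Each is therefore a multiple of $I-\mathbf 1\mathbf 1^\top/K$. All columns of $B$ and $B'$ have squared norm $\nu_K$, so comparing traces gives $BB^\top=B'B'^\top$. Hence $(B+B')(B-B')^\top=0$.

Let $Q$ be the reflection of $\mathbb R^p$ that equals $-I$ on the row space of $B-B'$ and $I$ on its orthogonal complement. It fixes the rows of $B+B'$, so $QB_i=B_i'$. Take $H=L_+I+L_-Q$ and $h=L_-Q\bar\xi$. □

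**Lemma 4.** *If $\kappa(1+\sqrt{2\eta\Lambda})>1$, there are $\rho>1$ and $a,d>0$ with*
$$\rho a=\kappa(a+\eta d),\qquad \rho d=\kappa\big(d+\Lambda(1+\rho)a\big).$$

*Proof.* The quadratic $(\rho-\kappa)^2-\kappa^2\eta\Lambda(1+\rho)$ is negative at $\rho=\max\{1,\kappa\}$. Take its larger root and $(a,d)=(\kappa\eta,\rho-\kappa)$. □

## B Proof of theorems

### B.1 Proof of Theorem 1

Put $a_t=\operatorname{sp}(\theta^t)$, $q_t=\operatorname{sp}(g^t)$ and $\ell_t=\|\bar\theta^{t+1}-\bar\theta^t\|$. Then $a_1=0$ and $\operatorname{sp}(G^t)\le\kappa q_t$. Since $\sqrt{N/\nu_N}\le2$, we also have $q_1\le2\omega\varepsilon$.

**Disagreement.** By Lemma 2(b), $\operatorname{sp}(x^t)\le a_t+\eta\kappa q_t$. Hence
$$a_{t+1}\le\kappa(a_t+\eta\kappa q_t).\tag{5}$$
Write $g^{t+1}=G^t+\nabla F(\theta^{t+1})-\nabla F(\theta^t)+E$. Assumption 2 gives
$$\|E\|_F\le\delta\|\theta^{t+1}-\theta^t\|_F\le\delta\sqrt{\nu_N}\,(a_t+a_{t+1}+2\ell_t).$$
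By Lemma 2(a) and (c),
$$q_{t+1}\le\kappa q_t+(\Lambda+\omega\delta)(a_t+a_{t+1})+2\omega\delta\ell_t.\tag{6}$$

**Motion of the mean.** Define the tracking offset $e_t=\bar G^t-N^{-1}\sum_j\nabla F_j(\theta_j^t)$. Then $e_0=0$ and
$$\|e_t-e_{t-1}\|=\|\bar G^t-\bar g^t\|\le\tau q_t.\tag{7}$$
We claim that
$$\bar\theta^{t+1}=P\big(\bar\theta^t-\eta\nabla F(\bar\theta^t)-\eta e_t\big)+r_t,\qquad \|r_t\|\le5(a_t+\eta\kappa q_t).\tag{8}$$
This follows from the nonexpansiveness of $P$ and three bounds:

- $\|\bar\theta^{t+1}-\bar x^t\|\le2(a_t+\eta\kappa q_t)$, since $\tau\le2$;
- $\|\bar x^t-P(\bar\theta^t-\eta\bar G^t)\|\le a_t+\eta\kappa q_t$, by Lemma 2(a);
- $\eta\|\bar G^t-e_t-\nabla F(\bar\theta^t)\|\le\eta(L+\delta)a_t\le2a_t$.

The map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is a $(1-\eta\mu)$-contraction. Subtracting consecutive instances of (8) gives, for $t\ge2$,
$$\ell_t\le(1-\eta\mu)\ell_{t-1}+\eta\tau q_t+\|r_t\|+\|r_{t-1}\|.\tag{9}$$
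Since $\widehat\theta$ is fixed by the proximal gradient map, $\ell_1\le2R_0+\eta\tau q_1+\|r_1\|$.

**Summation.** For $z\ge1$ and finite $T$, let $S_a=\sum_{t=1}^Tz^ta_t$, and define $S_q,S_\ell$ likewise. Summing (5), (6) and (9) yields
$$\begin{aligned}
S_a&\le z\kappa(S_a+\eta\kappa S_q),\\
S_q&\le zq_1+z\kappa S_q+(1+z)(\Lambda+\omega\delta)S_a+2z\omega\delta S_\ell,\\
(1-z+z\eta\mu)S_\ell&\le2zR_0+\eta\tau S_q+5(1+z)(S_a+\eta\kappa S_q).
\end{aligned}$$
At $z=1$, the first and third lines give
$$S_a\le\frac{\eta\kappa^2}{1-\kappa}S_q,\qquad S_\ell\le\frac{2R_0}{\eta\mu}+\frac1\mu\Big(\tau+\frac{10\kappa}{1-\kappa}\Big)S_q .$$
Substitute these into the second line and use $\eta\kappa\le1/\mu$:
$$\Gamma S_q\le q_1+\frac{4\omega\delta R_0}{\eta\mu}+\frac{2\omega\delta}{\mu}\Big(\tau+\frac{11\kappa}{1-\kappa}\Big)S_q .$$
By (3), the last term is at most $\Gamma S_q/2$. Therefore
$$\sum_{t\ge1}q_t\le\frac{4\omega}\Gamma\Big(\varepsilon+\frac{2\delta R_0}{\eta\mu}\Big).\tag{10}$$
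The coefficients in this elimination are continuous at $z=1$ and do not depend on $T$ or the attack. So all three sums stay bounded for some fixed $z>1$, and $a_t,q_t,\ell_t=O(z^{-t})$.

**The limit.** It follows that all $\theta_j^t$ converge linearly to one point $\theta^\infty$. By (7), $e_t\to e$ with $\|e\|\le\tau\sum_tq_t$. Passing to the limit in (8) shows that $\theta^\infty$ minimizes $F(\theta)+e^\top\theta+\lambda\|\theta\|_1$ over $\Theta$. Strong convexity gives $\|\theta^\infty-\widehat\theta\|\le\|e\|/\mu$, and (10) completes the proof. □

### B.2 Proof of Theorem 2 and Corollary 1

We say that sign vectors $(\xi_j)_{j\in\mathcal N}$ form a *pattern for $H$ with gains $(\kappa,\Lambda)$* if there are $o,o'\in\mathbb R^p$ with the following property. Whenever the honest messages are $u\xi_j+u'H\xi_j$ with $u,u'\ge0$, the adversary can give each honest node any vector within $\ell_\infty$-distance $\kappa(u+\Lambda u')$ of $uo+u'o'$.

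**Proposition 1.** *On any network, suppose $H$ has a pattern with $\kappa(1+\sqrt{2\eta\Lambda})>1$. Then the capture statement of Theorem 2 holds for $H$. The constants $A,C$ depend only on $H,\mu,\eta,\kappa,\Lambda,o,o',\mathcal C,\mathcal O$.*

*Proof.* All $O(\cdot)$ constants below depend only on the listed quantities. We choose $A\le1$ at the end.

Let $s$ be the gradient of $\lambda\|\cdot\|_1$ on $\mathcal O$. Then $H\widehat\theta-\bar z+s=0$, and $P(x)=x-\eta s$ whenever $x-\eta s\in\mathcal O$. We first build the attack for the affine map $x\mapsto x-\eta s$, and then check that it agrees with $P$ along the trajectory.

**Available moves.** The adversary maintains
$$\theta_j^t=c_t+(-1)^ta_t\xi_j,\qquad G_j^t=Hc_t-\bar z+e_t-(-1)^td_t\xi_j,\tag{11}$$
with $a_t,d_t\ge0$. By the definition of the seed, it can arrange this at $t=1$ with $c_1=\theta^0$, $a_1=0$ and $d_1=\varepsilon_0$. Outputs lie in the honest range, so $\varepsilon_0\le A$ and $e_1=O(A)$.

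Given (11), the model messages are
$$x_j^t=c_t-\eta\big(H(c_t-\widehat\theta)+e_t\big)+(-1)^t(a_t+\eta d_t)\xi_j .$$
Once $\theta^{t+1}$ has the form (11), the tracker messages are
$$g_j^{t+1}=Hc_{t+1}-\bar z+e_t-(-1)^t\big[d_t\xi_j+(a_t+a_{t+1})H\xi_j\big].$$
The pattern property therefore lets the adversary continue (11) with
$$\begin{aligned}
c_{t+1}&=c_t-\eta\big(H(c_t-\widehat\theta)+e_t\big)+(-1)^t(a_t+\eta d_t)o,\\
e_{t+1}&=e_t-(-1)^t\big[d_to+(a_t+a_{t+1})o'\big]+\Delta_t,
\end{aligned}\tag{12}$$
for any amplitudes and any control $\Delta_t\in\mathbb R^p$ that satisfy
$$a_{t+1}\le\kappa(a_t+\eta d_t),\qquad d_{t+1}+\|\Delta_t\|_\infty\le\kappa\big(d_t+\Lambda(a_t+a_{t+1})\big).\tag{13}$$

**Amplification.** Take $\rho,a,d$ from Lemma 4. For $2\le t\le T$, set
$$(a_t,d_t)=A_t(a,d),\qquad A_t=\min\big\{A,\ \min\{1,\kappa/d\}\,\varepsilon_0\rho^{t-2}\big\},$$
and finish with $a_{T+1}=d_{T+1}=0$. With zero control, the first and last steps satisfy (13) directly.

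For the other steps, $A_{t+1}=rA_t$ with $1\le r\le\rho$, so the first constraint holds. The slack in the second is $A_tS(r)$, where
$$S(r)=\kappa\big(d+\Lambda(1+r)a\big)-rd .$$
This function is affine, with $S(0)>0=S(\rho)$. Thus $S\ge0$ on $[1,\rho]$ and $S(1)>0$. Once $A_t=A$, any control with $\|\Delta_t\|_\infty\le S(1)A$ is allowed for $t<T$.

Let $e_t^\circ$ solve the second line of (12) with zero controls. Its first and last increments are $O(A)$. The increments during amplification have a geometric sum of size $O(A)$. The remaining increments are one fixed vector with alternating signs. Hence $e_t^\circ=O(A)$, uniformly in $t$ and $T$.

**Steering.** Let $T_0\ge2$ be the first time at which $A_t=A$ and $(1-\eta\mu)^{t-1}\operatorname{diam}\mathcal C\le A$. Put $M=\lceil C_1/A\rceil$, $T=T_0+M$ and $e^\dagger=H(\widehat\theta-\theta^\dagger)$. Use
$$\Delta_t=(e^\dagger-e_{T+1}^\circ)/M\qquad\text{for }T_0\le t<T,$$
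and zero control otherwise. A large enough constant $C_1$ makes these controls admissible. They give $e_{T+1}=e^\dagger$ exactly.

**Staying in $\mathcal O$.** Let $\phi_t\in[0,1]$ be the fraction of the $M$ controls applied before time $t$, and let $y_t=\widehat\theta+\phi_t(\theta^\dagger-\widehat\theta)$. Then $e_t=\phi_te^\dagger+O(A)$, so
$$H(c_t-\widehat\theta)+e_t=H(c_t-y_t)+O(A).$$
Also $y_{t+1}-y_t=O(A)$. By (12), $\|c_{t+1}-y_{t+1}\|\le(1-\eta\mu)\|c_t-y_t\|+O(A)$, and therefore
$$\|c_t-y_t\|\le(1-\eta\mu)^{t-1}R_0+O(A).$$
Up to time $T_0$, $c_t$ is within $O(A)$ of the ball in Assumption 3. Afterwards it is within $O(A)$ of the segment $[\widehat\theta,\theta^\dagger]$. Hence every $x_j^t=c_{t+1}+O(A)$ with $t\le T$ is within $O(A)$ of $\mathcal C$. Choose $A$ small enough that these points lie in $\mathcal O$. The trajectory is then a trajectory of (1).

**After the attack.** At time $T+1$, all honest nodes hold the same $\theta$ and the same tracker $\nabla F(\theta)+e^\dagger$. From then on their messages coincide, so by Lemma 1 the Byzantine messages have no effect. The algorithm becomes proximal gradient descent on $F(\theta)+\theta^\top e^\dagger+\lambda\|\theta\|_1$. Its minimizer is $\theta^\dagger$, because $H\theta^\dagger-\bar z+e^\dagger+s=0$. Finally, $T+1\le\log(1/\varepsilon_0)/\log\rho+C$. □

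**Proof of Theorem 2.** It remains to find patterns.

For $H=LI$, use one balanced sign vector in every coordinate. Lemma 1 gives a pattern with gains $(\kappa,L)$, and $o=o'=0$ if $N$ is even. This proves the last assertion. It also covers the case $2f\ge N$, where $\Lambda=L$.

If $2f<N$, apply Lemma 3 with $(K,k)=(N,f)$. In each coordinate of $u\xi_j+u'H\xi_j$, the top $f$ entries are equal, the bottom $f$ entries are equal, and the two values differ by $2(u+\Lambda u')$. By Lemma 1(a), the reachable interval has half-length $\kappa(u+\Lambda u')$. One permutation sorts this coordinate for all $u,u'\ge0$, so the midpoint is linear in $(u,u')$. We thus have a pattern with gains $(\kappa,\Lambda)$, and Proposition 1 applies. □

**Proof of Corollary 1.** Here $H=1$ and the $z_j$ are independent $N(1,1/n)$. In both cases $N$ is even, and $\kappa$ is $1$ or $1/2$, so $\kappa(1+\sqrt2)>1$. Take $\mathcal O=(0,10)$, $\mathcal C=[1/2,9]$ and $\theta^\dagger=9$. The constants of Proposition 1 then do not depend on $n$.

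In probability, $\widehat\theta\to1$ and $\max_j|z_j-\bar z|\to0$. The probability that two of the $z_j$ are within $n^{-3}$ is $O(n^2\cdot n^{-3}\sqrt n)\to0$. So $\varepsilon_0\ge n^{-3}/2$ with probability tending to one, and the attack lasts $O(\log n)$ rounds. Since $\eta H=1$, one further step reaches $9$ exactly. □

### B.3 Proof of Theorem 3

For $x\in\mathbb R^N$, let $\pi$ be the empirical distribution of its entries, and $\pi_j$ that over the honest neighbors of $j$. By Lemma 1, $U_j=\int_0^1Q_{\pi_j}J_j$, where $Q$ denotes the quantile function and $J_j$ is the uniform density on $[f_j/N_j,(m_j-f_j)/N_j]$.

The $J_j$ are eventually uniformly bounded. They converge in $L^2$, uniformly in $j$, to the uniform density $J$ on $[\beta',1-\beta'+\alpha']$, where $\alpha'=\alpha/(1-\alpha)$ and $\beta'=\beta/(1-\alpha)$. The same statements hold for $D_j$ with reflected densities.

**Part 1.** Here $\beta'<1/2$. Compare the network with the complete graph that has $N$ honest nodes, $\lfloor\alpha'N\rfloor$ Byzantine nodes and $f=\lfloor\beta'N\rfloor$. Write $[D,U]$ for its interval. Its weight density also tends to $J$.

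Normalize a nonconstant $x$ to mean $0$ and variance $1$. Then
$$|U_j-U|+|D_j-D|\le O(1)\,\mathcal W_j+o(1),$$
where
$$\mathcal W_j=\int_0^1|Q_{\pi_j}-Q_\pi|=\int_{\mathbb R}\big|\pi_j(-\infty,y]-\pi(-\infty,y]\big|\,dy .$$
Let $\sigma=\|W-\mathbf 1\mathbf 1^\top/N\|_{\rm op}$. For any function $\psi$, the root mean square over $j$ of $\pi_j(\psi)-\pi(\psi)$ is at most $\sigma\pi(\psi^2)^{1/2}$.

By Minkowski's inequality, the region $|y|\le B$ contributes at most $2B\sigma$ to the root mean square of $\mathcal W_j$. The integral over $|y|>B$ is at most $\pi_j(\psi)+\pi(\psi)$, where $\psi(y)=(|y|-B)_+\le\min\{|y|,y^2/B\}$. It therefore contributes at most $2/B+\sigma$. Let $B\to\infty$ with $B\sigma\to0$. The total is $o(1)$, uniformly in $x$.

Now project each output onto the interval $[D,U]$ of its coordinate. This writes the output matrix as $Y=Y'+E$, where $Y'$ is a possible output of the complete graph and $\|E\|_F\le o(1)\sqrt{\nu_N}\,v(X)$. By Lemma 2(a), both $\operatorname{sp}(E)$ and $\|\bar E\|$ are $o(1)\operatorname{sp}(X)$. Applying Lemma 2(d) to $Y'$ proves the claim.

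**Part 2.** If $\beta'<1/2$, choose an even $K$ and an integer $k$ with $\beta'\le k/K\le1/2$ and $k/K$ close to $\beta'$. Otherwise take $K=2$ and $k=1$. We can then fix $\kappa'<\kappa_\infty$ such that
$$\kappa'\big(1+\sqrt{2\eta\Lambda'}\big)>1,\qquad \Lambda'=L_++L_-\sqrt{K/(2k)} .$$
Take $H$ and $\xi_1,\dots,\xi_K$ from Lemma 3. Color the honest nodes independently and uniformly with $K$ colors. By Hoeffding's inequality and a union bound, some coloring gives each color a share $1/K+o(1)$ of every honest neighborhood. Assign $\xi_i$ to the nodes of color $i$.

With exact shares, each coordinate of $u\xi_j+u'H\xi_j$ has a symmetric distribution, with mass at least $k/K$ at each extreme $\pm(u+\Lambda'u')$. The computation of Lemma 1 with the density $J$ gives an interval with endpoints $\pm\kappa_\infty(u+\Lambda'u')$.

Using the actual shares and $J_j$ moves these endpoints by $o(1)(u+\Lambda'u')$, uniformly in $j,u,u'$. For large $N$ we therefore have a pattern with gains $(\kappa',\Lambda')$ and $o=o'=0$, and Proposition 1 applies. Finally, $z_j=z+\epsilon\xi_j$ has seed at least $\kappa'\epsilon$ for every $\epsilon>0$. □

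### B.4 Proof of Theorem 4

Let $c=\lceil(m-2b)/b\rceil$. Then $cb<N$ and $(c+1)b\ge m-b$. The $c$ increments $\varphi(k+b)-\varphi(k)$ for $k=b,2b,\dots,cb$ sum to one. This gives $\kappa_\varphi\ge1/c$.

Let $k$ attain $\kappa_\varphi$. Split the honest nodes into a group $I$ of size $k$ and its nonempty complement $I'$. Put $z_j=\epsilon>0$ on $I$ and $z_j=0$ on $I'$.

Whenever $I$ sends $y$ and $I'$ sends $x$, all Byzantine nodes send $x$ to $I$ and $y$ to $I'$. States remain constant within each group, and each aggregation multiplies the difference between the groups by $-\kappa_\varphi$. Write
$$\theta_I^t-\theta_{I'}^t=(-1)^ta_t,\qquad G_I^t-G_{I'}^t=-(-1)^td_t .$$
Then $a_1=0$, $d_1=\kappa_\varphi\epsilon$, and
$$a_{t+1}=\kappa_\varphi(a_t+\eta d_t),\qquad d_{t+1}=\kappa_\varphi\big(d_t+L(a_t+a_{t+1})\big).$$
This linear recursion is monotone, and $a_2,d_2>0$. So $(a_2,d_2)$ dominates a positive multiple of the vector $(a,d)$ from Lemma 4, applied with $(\kappa_\varphi,L)$. Hence $a_t$ grows at least like $\rho^t$, with $\rho>1$. □
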